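\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\CT}{\mathrm{2PCT}}

\begin{document}

\title{A Short Proof of the Quantum Communication Bounds\\ for Distribution Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belovs, Castellanos, Le Gall, Malod and Sherstov studied how many qubits two
players, each holding $t$ samples of a distribution over $[n]$, must exchange to
tell whether their distributions coincide or are at $l_1$-distance at least
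$\epsilon$. For distributions of low $l_2$-norm they proved that
$\tilde O(n/(t\epsilon^2)+1)$ qubits suffice, and that this is optimal for
$\epsilon=1/2$. We give short, self-contained proofs of both results. The
protocol takes square roots of the sample counts and compares two quantum
fingerprints. The lower bound applies Bernstein's inequality to one univariate
polynomial. The simpler arguments also prove more: the protocol needs no
assumption on the $l_2$-norm, which answers the question left open in that work,
and the lower bound captures the dependence on $\epsilon$.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Closeness testing asks whether two unknown distributions $p$ and $q$ over $[n]$
satisfy $p=q$ or $\|p-q\|_1\ge\epsilon$, where $0<\epsilon\le2$. The problem goes
back to Batu et al.~\cite{BFRSW13}, and the optimal number of samples was found
in~\cite{CDVV14} (see also~\cite{DK16}). Andoni, Malkin and
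Nosatzki~\cite{AMN19} introduced the two-party version $\CT_{n,t,\epsilon}$, in
which $t$ samples of $p$ go to Alice, $t$ samples of $q$ go to Bob, and the
resource to be minimized is communication. The problem is solvable only when there
are enough samples, so the standing assumption, here as in the earlier papers, is
\begin{equation}\label{eq:ic}
 t\ge C\max\big(n^{2/3}\epsilon^{-4/3},\ \sqrt n\,\epsilon^{-2}\big)
\end{equation}
for a sufficiently large universal constant $C$. Classically,
$\tilde O(n^2/(t^2\epsilon^4)+1)$ bits then suffice~\cite{AMN19}.

Belovs, Castellanos, Le Gall, Malod and Sherstov~\cite{BCLMS20} considered the
problem $\CT^\gamma_{n,t,\epsilon}$ obtained by adding the promise
\begin{equation}\label{eq:promise}
 \min(\|p\|_2,\|q\|_2)\le\gamma t\epsilon^2/n .
\end{equation}
Their main theorem is that $\tilde O(n/(t\epsilon^2)+1)$ qubits suffice whenever
$\gamma$ is below an absolute constant~$\gamma_0$. Their second theorem is that
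$\tilde\Omega(n/t)$ qubits are necessary when $\epsilon=1/2$,
$\gamma=\Omega(1/\sqrt{\log n})$ and $t\le n/\log^c n$, for some constant $c>1$.

\paragraph{Our results.}
We give simpler proofs of both theorems, each in a stronger form. The first is the
upper bound.

\begin{theorem}\label{th:main}
The problem $\CT_{n,t,\epsilon}$, and hence $\CT^\gamma_{n,t,\epsilon}$ for every
$\gamma$, has a quantum protocol with success probability at least $0.9$ that
exchanges $O\big((\frac{n}{t\epsilon^2}+1)\log(nt)\big)$ qubits. It uses neither
prior entanglement nor shared randomness.
\end{theorem}

Whether the promise~\eqref{eq:promise} could be dropped was the open problem
of~\cite{BCLMS20}. The second result is the lower bound.

\begin{theorem}\label{th:lb}
Let $\epsilon\le1/2$, $\gamma>0$ and $\theta=\min(1,\gamma^2t^3\epsilon^4/n^2)$.
If $n$ is larger than an absolute constant and $t\le10^{-5}\theta n$, then every
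quantum protocol for $\CT^\gamma_{n,t,\epsilon}$ with success probability at least
$2/3$ exchanges $\Omega\big(\frac{\theta n}{t\epsilon^2}\big)$ qubits, even with
prior entanglement.
\end{theorem}

By~\eqref{eq:ic} we have $\theta\ge\min(1,C^3\gamma^2)$. So
$\gamma=\Omega(1/\sqrt{\log n})$ gives $\theta=\Omega(1/\log n)$, and for any
$c>1$ and large $n$ the theorem covers all $t\le n/\log^c n$. At $\epsilon=1/2$ it
yields $\Omega(n/(t\log n))$, which implies the lower bound of~\cite{BCLMS20}. For
constant $\gamma$ no logarithm is lost.

\paragraph{Overview of our main techniques.}
The protocol of~\cite{BCLMS20} is assembled from a test comparing $\|p\|_2$ with
$\|q\|_2$, the $l_2$-estimator of~\cite{CDVV14} as analyzed in~\cite{AMN19}, the
sketch of~\cite{AMS99}, and a distributed simulation of Montanaro's algorithm for
frequency moments~\cite{Montanaro16}. Norms enter because frequent elements have
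counts of large variance. We replace each count by its square root, whose variance
is at most~$1$. A second-moment calculation then shows that comparing two
Euclidean distances solves the problem for all $p$ and $q$. Each distance is read
off from the overlap of two short quantum states, one known to each player.

The lower bound of~\cite{BCLMS20} extends the pattern matrix
method~\cite{Sherstov11} to partial functions, applies it to a known bound on
approximate degree, passes through several Hamming distance problems, and finally
invokes the reduction of~\cite{AMN19}, which produces samples up to a small
statistical error. We start instead from independent pairs of $\rho$-correlated
bits. The reduction can then be done one coordinate at a time, and it is exact.
Moreover, the acceptance probability is automatically a polynomial in $\rho$, and
for a $Q$-qubit protocol we can truncate it at degree $O(Q)$.

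Besides textbook probability, the proofs use only two outside results, amplitude
estimation and Bernstein's inequality. Both are stated in Section~\ref{sub:def}.

\paragraph{Relation with earlier work.}
Many of the ingredients are known. Stabilizing Poisson variances by square roots is
an old device in statistics~\cite{Bartlett36}, and two batches of samples per
distribution are used, with a different statistic, in~\cite{DGKPP21,CS22}. Our
states are quantum fingerprints~\cite{BCWW01} built from the random Fourier
features of Rahimi and Recht~\cite{RR07}. Running a Grover-type iteration between
two players originates in~\cite{BCW98}, and it is used for inner products of unit
vectors in, for example,~\cite{GP26}.

Our hard distributions hide light elements among heavy ones, as
in~\cite{BFRSW13,DK16,AMN19}. Correlated strings are a standard hard input for
classical protocols~\cite{CR12,HLPS19}. Lemma~\ref{lem:corr} is an average-case
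form of the quantum Gap-Hamming bound. Its proof combines the factorization of
protocols from~\cite{Yao93,Kremer95,LS09}, Razborov's idea of truncating to low
degree~\cite{Razborov03}, and the use of Bernstein's inequality as in~\cite{NW99}.
The closest later work we know of is~\cite{GHYY24}, which extends the Hamming
distance bound of~\cite{BCLMS20} to all permutation-invariant functions, again by
the pattern matrix method.

\paragraph{Open problem.}
We do not know whether the factor $\log(nt)$ in Theorem~\ref{th:main} can be
removed. Also, Theorem~\ref{th:lb} does not address the range
$n\le t\le n/\epsilon^2$, which is of interest for small~$\epsilon$.

\section{Preliminaries}

\subsection{Definitions and Notations}\label{sub:def}

We use the usual model of quantum communication~\cite{Yao93}. The players apply
local unitaries that depend on their inputs and send each other qubits, and at the
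end Bob obtains the answer by a measurement. The cost is the number of qubits
sent.

The \emph{occurrence vector} of a list of samples records how many times each
$i\in[n]$ appears. We use Poissonization in both directions. Let
$a\in\mathbb R_{\ge0}^n$ be nonzero and $p=a/\|a\|_1$. If one draws
$\Poi(\|a\|_1)$ samples of $p$, the occurrence vector has independent coordinates
$X_i\sim\Poi(a_i)$. Conversely, given such a vector $X$, list $X_i$ copies of each
$i$ in uniformly random order. Conditioned on its length, this list consists of
independent samples of~$p$.

The first fact below is~\cite[Theorem 12]{BHMT02}, followed by taking the median
of a constant number of runs. For the second, see~\cite[Chapter 5]{BE95}.

\begin{fact}[Amplitude estimation]\label{fact:ae}
Let $\ket\phi,\ket\psi$ be unknown unit vectors and $0<\delta<1$. From $O(1)$
copies of $\ket\phi$ and $O(1/\delta)$ controlled applications of the reflections
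$I-2\ket\phi\bra\phi$ and $I-2\ket\psi\bra\psi$, one can compute a number in
$[0,1]$ that is within $\delta$ of $|\langle\psi|\phi\rangle|^2$ with probability
at least $0.99$.
\end{fact}

\begin{fact}[Bernstein's inequality]\label{fact:bern}
If a real polynomial $g$ of degree at most $d$ satisfies $|g|\le1$ on $[-r,r]$,
then $|g'(z)|\le d/\sqrt{r^2-z^2}$ for $|z|<r$.
\end{fact}

\subsection{The Square-Root Estimator}\label{sub:est}

\begin{lemma}\label{lem:sqrt}
Let $K\sim\Poi(a)$ and $f(a)=\E\sqrt K$. Then $\Var\sqrt K\le\min(a,1)$ and
$f'(a)\ge\frac1{2\sqrt{a+1}}$.
\end{lemma}

\begin{proof}
The variance is at most $\E K=a$. For $a>0$ it is also at most
$\E(\sqrt K-\sqrt a)^2\le\E(K-a)^2/a=1$. Differentiating
$f(a)=e^{-a}\sum_k\sqrt k\,a^k/k!$ and applying Jensen's inequality,
\[
 f'(a)=\E\big[\sqrt{K+1}-\sqrt K\big]\ge\E\frac1{2\sqrt{K+1}}
 \ge\frac1{2\sqrt{a+1}}.\qedhere
\]
\end{proof}

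Put
\[
 s=\frac t4,\qquad m=\min(n,s),\qquad \tau=\frac{s^2\epsilon^2}{12\max(n,s)}.
\]
The ratio $\tau/\sqrt m$ equals $s^{3/2}\epsilon^2/(12n)$ if $s\le n$, and
$s\epsilon^2/(12\sqrt n)$ otherwise. These two cases correspond to the two terms
of~\eqref{eq:ic}. Thus, for $C$ large enough, $t\ge400$ and
\begin{equation}\label{eq:tau}
 \tau\ge1000\sqrt m\ge1000 .
\end{equation}

Let $X,X'$ be the occurrence vectors of two batches of $\Poi(s)$ samples of $p$,
and $Y,Y'$ those of two such batches from $q$, all four being independent. Taking
square roots coordinatewise, define
\[
 \Delta_\pm=\big\|(\sqrt X\pm\sqrt{X'})-(\sqrt Y\pm\sqrt{Y'})\big\|_2^2 .
\]
Both quantities contain the same expected amount of sampling noise, but the
difference between $p$ and $q$ cancels in $\Delta_-$.

\begin{lemma}\label{lem:est}
With probability at least $0.94$ we have $\Delta_-\le100m$ together with
\[
 \Delta_+-\Delta_-\le\tau\ \text{ if }p=q,\qquad\quad
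 \Delta_+-\Delta_-\ge2\tau\ \text{ if }\|p-q\|_1\ge\epsilon .
\]
\end{lemma}

\begin{proof}
The vectors $w=\sqrt X-\sqrt Y$ and $w'=\sqrt{X'}-\sqrt{Y'}$ are independent and
identically distributed, their coordinates are independent, and
$\Delta_\pm=\|w\pm w'\|_2^2$. Let $\mu_i$ and $\sigma_i^2$ be the mean and variance
of $w_i$. By Lemma~\ref{lem:sqrt}, $\sigma_i^2\le\min(2,sp_i+sq_i)$, so
$\sum_i\sigma_i^2\le2m$. Hence $\E\Delta_-\le4m$, and
$\Pr[\Delta_->100m]\le0.04$ by Markov's inequality.

Next, $\Delta_+-\Delta_-=4Z$ for $Z=\sum_iw_iw_i'$. Writing $M=\sum_i\mu_i^2$, we
have
\begin{equation}\label{eq:var}
 \E Z=M,\qquad \Var Z=\sum_i(\sigma_i^4+2\sigma_i^2\mu_i^2)\le4m+4M .
\end{equation}
If $p=q$ then $M=0$, and Chebyshev's inequality with~\eqref{eq:tau} gives
$\Pr[Z>\tau/4]\le64m/\tau^2\le0.02$.

Suppose that $\|p-q\|_1\ge\epsilon$. Since $\mu_i=f(sp_i)-f(sq_i)$,
Lemma~\ref{lem:sqrt} and the Cauchy--Schwarz inequality give
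\[
 s\epsilon\le\sum_i|sp_i-sq_i|\le\sum_i2|\mu_i|\sqrt{1+sp_i+sq_i}
 \le2\sqrt{M(n+2s)} .
\]
Thus $M\ge\tau$, and
$\Pr[Z<\tau/2]\le4\Var Z/M^2\le16m/\tau^2+16/\tau\le0.02$.
\end{proof}

\section{Quantum Protocol}

Theorem~\ref{th:main} will follow once the players can approximate $\Delta_+$ and
$\Delta_-$ cheaply.

\subsection{Description of the Whole Protocol}

The only step that involves communication is the following subroutine, constructed
in Section~\ref{sub:dist}.

\begin{lemma}\label{lem:dist}
Fix a finite set $\mathcal S\subset\mathbb R^n$ with $|\mathcal S|\ge2$, and
numbers $L>0$ and $0<\delta\le1/2$. If Alice holds $u\in\mathcal S$ and Bob holds
$v\in\mathcal S$, then Bob can learn $\min(\|u-v\|_2^2,L)$ to within $\delta L$,
with probability at least $0.99$, at a cost of
$O\big(\delta^{-1}\log(\delta^{-1}\log|\mathcal S|)\big)$ qubits.
\end{lemma}

\begin{algorithm}[H]
\caption{\bf Closeness Testing with Square Roots}
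\begin{algorithmic}[1]
\State Each player takes two disjoint batches of independent $\Poi(s)$ sizes from
his or her $t$ samples, obtaining $X,X'$ and $Y,Y'$ respectively. A player who runs
out of samples uses zero vectors.
\State With $L=100m+2\tau$ and $\delta=\tau/(5L)$, they apply
Lemma~\ref{lem:dist} to $u=\sqrt X\pm\sqrt{X'}$ and $v=\sqrt Y\pm\sqrt{Y'}$, once
for each sign. Call the results $\tilde\Delta_+$ and $\tilde\Delta_-$.
\State Bob answers ``SAME'' if $\tilde\Delta_+-\tilde\Delta_-<3\tau/2$, and
``$\epsilon$-FAR'' if not.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Each player needs $\Poi(t/2)$ samples, so by Chebyshev's inequality one of them
runs out with probability at most $4/t\le0.01$. Hence, with probability at least
$0.9$, nobody runs out, the event of Lemma~\ref{lem:est} occurs, and both estimates
are accurate to within $\tau/5$. In that case $\Delta_-+2\tau\le L$, so
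$\min(\Delta_+,L)-\min(\Delta_-,L)$ is at most $\tau$ if $p=q$ and at least $2\tau$
if $\|p-q\|_1\ge\epsilon$. The answer is therefore correct.

As for the cost, $1/\delta=500m/\tau+10$ and $m/\tau=48n/(t\epsilon^2)$. The
vectors $u,v$ range over a fixed set of size at most $2(t+1)^{2n}$, and
$1/\delta=O(n)$ by~\eqref{eq:tau}. The logarithmic factor in Lemma~\ref{lem:dist}
is thus $O(\log(nt))$.
\end{proof}

\subsection{Fingerprint Approximation}\label{sub:dist}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
After rescaling we may take $L=1$. For a standard Gaussian vector
$g\in\mathbb R^n$ we have $\E\,e^{\mathrm i\langle g,u-v\rangle}=e^{-\|u-v\|_2^2/2}$.
Draw $N$ independent such vectors and define
\[
 \ket{\phi_u}=\frac1{\sqrt N}\sum_{k=1}^Ne^{\mathrm i\langle g_k,u\rangle}\ket k,
 \qquad\text{so that}\qquad
 \langle\phi_v|\phi_u\rangle=\frac1N\sum_{k=1}^Ne^{\mathrm i\langle g_k,u-v\rangle}.
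\]
By Hoeffding's inequality and a union bound, for some
$N=O(\delta^{-2}\log|\mathcal S|)$ there is a choice of $g_1,\dots,g_N$ for which
this average is within $\delta/12$ of its expectation for all $u,v\in\mathcal S$.
Fix this choice as part of the protocol. Then $|\langle\phi_v|\phi_u\rangle|^2$ is
within $\delta/6$ of $e^{-\|u-v\|_2^2}$.

Bob estimates $|\langle\phi_v|\phi_u\rangle|^2$ to within $\delta/6$ by
Fact~\ref{fact:ae}. Alice supplies the copies of $\ket{\phi_u}$. Bob reflects about
$\ket{\phi_v}$ himself. For each reflection about $\ket{\phi_u}$ he sends the
register and the control qubit to Alice, who applies it and returns them. In total
there are $O(1/\delta)$ messages of $O(\log N)$ qubits. With probability at least
$0.99$, Bob obtains $z\in[0,1]$ within $\delta/3$ of $e^{-\|u-v\|_2^2}$. He outputs
$-\ln\max(z,1/e)$. This function of $z$ is $e$-Lipschitz, so the output is within
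$\delta$ of $\min(\|u-v\|_2^2,1)$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{th:main} is complete. We add that under the
promise~\eqref{eq:promise}, with $\gamma$ below a small constant, the value of $C$
is immaterial. Say $n^{-1/2}\le\|p\|_2\le\gamma t\epsilon^2/n$, and let
$m'=\min(n,s^2\|p\|_2^2)$. These inequalities give $t\ge400$ and
$1\le\sqrt{m'}\le48\gamma\tau$, which replaces~\eqref{eq:tau}. From
$\min(a,1)/2\le1-e^{-a}\le f(a)\le a$ we get
$\sigma_i^2\le\min(2,4sp_i+2|\mu_i|)$. So~\eqref{eq:var} can be replaced by
$\Var Z\le32m'+12M$, and the rest of the argument is the same.
\end{remark}

\section{Quantum Lower Bound}

We now turn to Theorem~\ref{th:lb}.

\subsection{Correlation Reduction}

For $\rho\in[-1,1]$, call random strings $x,y\in\{-1,+1\}^n$
\emph{$\rho$-correlated} if each pair $(x,y)$ has probability
$4^{-n}\prod_i(1+\rho x_iy_i)$. Equivalently, the pairs $(x_i,y_i)$ are
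independent, with $\E x_i=\E y_i=0$ and $\E x_iy_i=\rho$. We will convert such
strings into the outcome of the following experiments, whose parameters are
$0<\lambda\le\theta\le1$ and $0<h<1$.

\begin{center}
\fbox{\begin{minipage}{13cm}
Experiments $\mathcal E_+$ and $\mathcal E_-$\\[1mm]
Independently for each $i\in[n]$, choose rates $a_i,b_i$ as follows. With
probability $h$, the index $i$ is \emph{heavy} and $a_i=b_i=\theta$. Otherwise it is
\emph{light}, $a_i$ is uniform in $\{0,\lambda\}$, and
\[
 b_i=a_i\ \text{ in }\mathcal E_+,\qquad b_i=\lambda-a_i\ \text{ in }\mathcal E_- .
\]
Given the rates, Alice receives $X_i\sim\Poi(a_i)$ and Bob receives
$Y_i\sim\Poi(b_i)$, all independently.
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:red}
Suppose that $\rho=9(1-h)\lambda^2/(h\theta^2)$ is at most $1$. There is a
procedure, using shared randomness and no communication, that turns
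$\rho$-correlated strings into $(X,Y)$ distributed as in $\mathcal E_+$, and
$(-\rho)$-correlated strings into $(X,Y)$ distributed as in $\mathcal E_-$.
\end{lemma}

\begin{proof}
By independence it is enough to treat one coordinate. Let $P_a$ be the mass
function of $\Poi(a)$, and put $B=(P_\lambda+P_0)/2$ and $D=(P_\lambda-P_0)/2$. The
law of $(X_i,Y_i)$ in $\mathcal E_\pm$ is
\begin{equation}\label{eq:law}
 \nu\pm(1-h)\,D\otimes D,\qquad\text{where }\
 \nu=h\,P_\theta\otimes P_\theta+(1-h)\,B\otimes B .
\end{equation}
Let $H=P_0+D/\lambda$. Both $H-D/\lambda=P_0$ and
$H+D/\lambda=P_0+(P_\lambda-P_0)/\lambda$ are probability distributions, the second
because $P_\lambda(0)\ge1-\lambda$. So is their average $H$. As $H(0)\le1$ and
$H(k)\le\lambda^{k-1}/k!$ for $k\ge1$, we have
\[
 H(k)\le\theta^{k-1}/k!\le(3/\theta)P_\theta(k)\qquad\text{for all }k\ge0 .
\]
Setting $\omega=h\theta^2/9$, we can therefore write
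$\nu=\omega\,H\otimes H+(1-\omega)\eta$ for a probability distribution $\eta$ on
pairs.

The players toss a shared coin. With probability $1-\omega$ they draw $(X_i,Y_i)$
from $\eta$ using shared randomness. With probability $\omega$, Alice draws $X_i$
from $H+x_iD/\lambda$ and Bob independently draws $Y_i$ from $H+y_iD/\lambda$. If
the correlation is $\pm\rho$, the resulting law is
\[
 (1-\omega)\eta+\omega\Big(H\otimes H\pm\frac{\rho}{\lambda^2}\,D\otimes D\Big).
\]
This equals~\eqref{eq:law}, since $\omega\rho/\lambda^2=1-h$.
\end{proof}

\subsection{Main Technical Result}

\begin{lemma}\label{lem:corr}
Consider a protocol of cost $Q$, possibly with prior entanglement and shared
randomness, and let $F(z)$ be its acceptance probability on $z$-correlated
strings. For $0\le\rho\le1/4$,
\[
 F(\rho)-F(-\rho)\le12(Q+2)\rho+\tfrac1{16}.
\]
\end{lemma}

\begin{proof}
By averaging, we may fix the classical randomness and assume that the shared state
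$\ket\Psi$ is pure. Sending a qubit is the map
$\sum_{c\in\{0,1\}}\bra c_{\rm sender}\otimes\ket c_{\rm receiver}$. Expanding all
$Q$ transmissions, the accepting part of the final state is
$\sum_{c\in\{0,1\}^Q}(A_c\otimes B_c)\ket\Psi$, where $A_c$ depends only on $x$,
$B_c$ depends only on $y$, and both have operator norm at most $1$. Its squared
norm, the probability of accepting $(x,y)$, equals $\langle\alpha_x,\beta_y\rangle$
for
\[
 \alpha_x=\bigoplus_{c,c'}(A_{c'}^\dagger A_c\otimes I)\ket\Psi,\qquad
 \beta_y=\bigoplus_{c,c'}(I\otimes B_c^\dagger B_{c'})\ket\Psi .
\]
Each of these vectors has $4^Q$ blocks of norm at most $1$, hence norm at most
$2^Q$.

For $S\subseteq[n]$ let $\hat\alpha_S=2^{-n}\sum_x\alpha_x\prod_{i\in S}x_i$, and
define $\hat\beta_S$ in the same way. Multiplying out $\prod_i(1+zx_iy_i)$ gives
\[
 F(z)=\sum_{S\subseteq[n]}z^{|S|}\langle\hat\alpha_S,\hat\beta_S\rangle .
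\]
By Cauchy--Schwarz and Parseval's identity,
$\sum_S\|\hat\alpha_S\|\,\|\hat\beta_S\|\le4^Q$. So $F$ is a real polynomial whose
coefficients have absolute values summing to at most $4^Q$.

Let $G$ consist of the terms of $F$ of degree at most $d=2Q+4$. On $[-1/2,1/2]$ we
have $|F-G|\le4^Q2^{-d-1}=1/32$, and hence $|G-1/2|\le1$ because $F$ is a
probability. Fact~\ref{fact:bern} gives $|G'|\le3d$ on $[-1/4,1/4]$. Therefore
$F(\rho)-F(-\rho)\le6d\rho+2/32$.
\end{proof}

\subsection{Closeness Testing Reduction}

It remains to check that a closeness tester tells $\mathcal E_+$ from
$\mathcal E_-$.

\begin{proof}[Proof of Theorem~\ref{th:lb}]
Take $\theta$ as in the theorem, $h=2t/(\theta n)$ and $\lambda=10\epsilon t/n$.
Since $t\le10^{-5}\theta n$ and $\epsilon\le1/2$, we have $h\le1/2$ and
$\lambda\le\theta$, and the correlation in Lemma~\ref{lem:red} satisfies
\begin{equation}\label{eq:rho}
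 \rho\le\frac{450\,t\epsilon^2}{\theta n}\le\frac1{256}.
\end{equation}

In either experiment, let $J$ be the set of heavy indices and $T$ the set of light
indices with $a_i=\lambda$. Their sizes are binomial, with means $2t/\theta$ and
$(1-h)n/2\ge n/4$. By Chebyshev's inequality, with probability $1-O(1/t)$,
\[
 3t/2\le\theta|J|\le5t/2\qquad\text{and}\qquad|T|\ge n/5 .
\]
Fix rates with these properties, and let $p=a/\|a\|_1$ and $q=b/\|b\|_1$. Both
$\|a\|_1$ and $\|b\|_1$ are at least $3t/2$. The promise~\eqref{eq:promise} holds,
because
\[
 \|p\|_2^2\le\max_ip_i<\theta/t\le(\gamma t\epsilon^2/n)^2 .
\]
In $\mathcal E_+$ we have $p=q$. In $\mathcal E_-$ we have $q(T)=0$,
so\footnote{Both displayed bounds are strict. If distributions are required to have
full support, one can thus mix in an arbitrarily small amount of the uniform
distribution and conclude by continuity.}
\[
 \|p-q\|_1\ge2p(T)=\frac{2\lambda|T|}{\theta|J|+\lambda|T|}
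 \ge\frac{4\epsilon t}{5t/2+2\epsilon t}>\epsilon .
\]
By Chebyshev's inequality again, $\|X\|_1\ge t$ and $\|Y\|_1\ge t$ with probability
$1-O(1/t)$. In that case each player can list his or her occurrences in random
order and keep the first $t$. This gives $t$ independent samples of $p$ and,
independently, $t$ of $q$. (A list that is too short is padded arbitrarily.)

Now take a protocol of cost $Q$ for $\CT^\gamma_{n,t,\epsilon}$. On input $(x,y)$,
the players apply Lemma~\ref{lem:red}, form samples as just described, run the
protocol, and accept if it answers ``SAME''. The cost is still $Q$, and
\[
 F(\rho)\ge\tfrac23-O(1/t),\qquad F(-\rho)\le\tfrac13+O(1/t).
\]
For large $n$, $t$ is large by~\eqref{eq:ic}, so the difference is at least $1/4$.
Lemma~\ref{lem:corr} gives $Q+2\ge1/(64\rho)$. By~\eqref{eq:rho},
$Q\ge1/(128\rho)=\Omega(\theta n/(t\epsilon^2))$.
\end{proof}

\end{document}
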